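# Short proofs for adaptive game playing with multiplicative weights

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider a learner who plays an unknown matrix game many times and wants to keep its loss small. Freund and Schapire [7] analyzed a multiplicative weights algorithm for this task. Their central results are the following:

- The algorithm does nearly as well as any fixed mixed strategy, up to a relative entropy term. This is their Theorem 1, which they call the main theorem about the algorithm.
- If the game has $n$ rows and value at most $u$, a variant of the algorithm loses $u+\epsilon$ or more on at most $(\ln n)/\mathrm{RE}(u\,\|\,u+\epsilon)$ rounds (their Corollary 9).
- No algorithm improves on this number of rounds by any constant factor (their Theorem 11).

We prove all three at full strength and from first principles.

Our proof of the first result consists of one identity and two scalar inequalities. It needs no per-round potential lemma and no separate appeal to Jensen's inequality or to the nonnegativity of relative entropy. However, the known proofs are already very short, and ours only condenses them. For this theorem we do not claim an essentially new or substantially simpler argument.

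The substantial simplification concerns the third result, which has by far the longest proof in [7]. That proof draws a random matrix. It combines a Chernoff bound, Hoeffding's inequality and a union bound with an anti-concentration lemma that needs an appendix of its own. We replace all four tools with one fact from linear algebra: if a cube is cut by $T$ linear equations, each vertex of the resulting polytope has at most $T$ fractional coordinates. The construction is deterministic, and it also improves the lower-order term. We know of no earlier proof along these lines, nor of a simpler proof that gives the sharp constant.

Section 2 fixes notation. Section 3 proves the loss bound, and Section 4 discusses the sources of our methods. Sections 5 and 6 prove the upper and lower bounds on the number of rounds.

## 2 Repeated play

A game is a matrix $\mathbf M$ with $n$ rows and entries in $[0,1]$. For distributions $\mathbf P$ over rows and $\mathbf Q$ over columns, the row player's loss is $\mathbf M(\mathbf P,\mathbf Q)=\mathbf P^{\mathrm T}\mathbf M\mathbf Q$. An index in place of a distribution stands for a point mass. The *value* of the game is $\min_{\mathbf P}\max_j\mathbf M(\mathbf P,j)$.

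The learner is told $n$ but not $\mathbf M$. Round $t$ has three steps:

1. the learner announces $\mathbf P_t$;
2. the environment answers with $\mathbf Q_t$;
3. the learner sees $\mathbf M(i,\mathbf Q_t)$ for every $i$ and is charged $\mathbf M(\mathbf P_t,\mathbf Q_t)$.

An *adaptive algorithm* is any rule that determines $\mathbf P_t$ from the earlier observations. If the rule uses private random bits, we regard them as fixed.

Relative entropy is $\mathrm{RE}(\mathbf P\,\|\,\mathbf P')=\sum_i\mathbf P(i)\ln(\mathbf P(i)/\mathbf P'(i))$. For numbers $p,q\in(0,1)$ we write

$$\mathrm{RE}(p\,\|\,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$

## 3 The basic loss bound

Algorithm MW takes a distribution $\mathbf P_1$ and a parameter $\beta\in[0,1)$, and updates by

$$\mathbf P_{t+1}(i)=\frac{\mathbf P_t(i)\,\beta^{\mathbf M(i,\mathbf Q_t)}}{Z_t},\qquad Z_t=\sum_i\mathbf P_t(i)\,\beta^{\mathbf M(i,\mathbf Q_t)}.$$

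**Theorem 1** ([7, Theorem 1]) *For every game $\mathbf M$, every sequence $\mathbf Q_1,\dots,\mathbf Q_T$ and every row distribution $\mathbf P$, algorithm* MW *satisfies*

$$\sum_{t=1}^T\mathbf M(\mathbf P_t,\mathbf Q_t)\le\frac{\ln(1/\beta)}{1-\beta}\sum_{t=1}^T\mathbf M(\mathbf P,\mathbf Q_t)+\frac{\mathrm{RE}(\mathbf P\,\|\,\mathbf P_1)}{1-\beta}.$$

**Proof:** We may assume that the right side is finite. With $i$ ranging over the support of $\mathbf P$,

$$
\begin{aligned}
\mathrm{RE}(\mathbf P\,\|\,\mathbf P_1)+\sum_t\mathbf M(\mathbf P,\mathbf Q_t)\ln\frac1\beta
&=\sum_t\ln\frac1{Z_t}+\sum_i\mathbf P(i)\ln\frac{\mathbf P(i)}{\mathbf P_{T+1}(i)} &&(1)\\
&\ge\sum_t(1-Z_t)+\sum_i\bigl(\mathbf P(i)-\mathbf P_{T+1}(i)\bigr) &&(2)\\
&\ge(1-\beta)\sum_t\mathbf M(\mathbf P_t,\mathbf Q_t). &&(3)
\end{aligned}
$$

For (1), substitute $\mathbf P_{T+1}(i)=\mathbf P_1(i)\prod_t\bigl(\beta^{\mathbf M(i,\mathbf Q_t)}/Z_t\bigr)$. For (2), apply $\ln(1/x)\ge1-x$ to every logarithm. For (3), drop the second sum, which is nonnegative because the $\mathbf P(i)$ add up to one. Then use

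$$1-Z_t\ge(1-\beta)\,\mathbf M(\mathbf P_t,\mathbf Q_t),\tag{4}$$

which is the $\mathbf P_t$-average of the chord inequality $1-\beta^x\ge(1-\beta)x$ for $x\in[0,1]$. ∎

The proof covers $\beta=0$ under the conventions $0^0=1$ and $0\cdot\infty=0$. In that case a finite right side forces each row in the support of $\mathbf P$ to have positive initial weight and zero loss. All the $Z_t$ and $\mathbf P_{T+1}(i)$ in (1) are therefore positive.

## 4 Relation to earlier work

MW goes back to Littlestone and Warmuth [10] and to Vovk [13]. Theorem 1 is usually proved by following either the total weight [1, 6, 10] or, in the manner of Kivinen and Warmuth [8], the relative entropy to $\mathbf P$. Identity (1) is standard and underlies both methods. Balsubramani [2] gives a recent general account of such identities. The only economy in Section 3 is that line (2) handles the normalizers and the final relative entropy in a single step.

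Klein and Young [9] used random 0/1 matrices to prove related lower bounds for packing and covering algorithms; see also [1]. Those bounds are tight up to a constant factor, whereas here the constant is the point at issue.

The adversary of Section 6 is assembled from known ideas. From Freund and Schapire [7] we keep the Bernoulli model, the uniform distribution on rows with few ones as a certificate for the value, and the binomial estimate. Replacing random play by play that controls a conditional expectation is the method of Erdős and Selfridge [4], developed for other games by Spencer [12]. The closest uses of this method in learning are Freund's boost-by-majority game [5] and Schapire's drifting games [11]. The rounding step is the linear dependence argument familiar from Beck and Fiala [3].

What we add is the choice of invariant. The boosting games in [5, 11] count the rows that finish with a given total. Such a count does not bound the value, which requires one mixture of rows to be good against every column. We preserve a vector of conditional expectations, one for each column, and we preserve it exactly.

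## 5 Approaching a known bound on the value

Suppose that the value is at most $u\in(0,1)$, and write $m_t=\mathbf M(\mathbf P_t,\mathbf Q_t)$. Algorithm vMW of [7] starts from the uniform distribution and performs the MW update with

$$\beta_t=\frac{u(1-m_t)}{(1-u)m_t}\quad\text{if }m_t>u,\qquad\beta_t=1\quad\text{otherwise.}$$

**Theorem 2** ([7, Corollary 9]) *If $u<u+\epsilon<1$, then* vMW *has $m_t\ge u+\epsilon$ on at most $(\ln n)/\mathrm{RE}(u\,\|\,u+\epsilon)$ rounds.*

**Proof:** On each round some row loses at most $u<1$. By induction, then, $\mathbf P_t$ has full support, $m_t<1$ and $\beta_t>0$.

Let $\mathbf P$ attain the value. Identity (1) holds with $\beta_t$ in place of $\beta$, and its last sum is nonnegative as before. Hence, for every $T$,

$$\ln n\ge\mathrm{RE}(\mathbf P\,\|\,\mathbf P_1)\ge\sum_{t=1}^T\Bigl(\ln\frac1{Z_t}+u\ln\beta_t\Bigr).$$

A round with $m_t\le u$ contributes zero. On any other round, (4) gives $Z_t\le(1-m_t)/(1-u)$, so the round contributes at least $\mathrm{RE}(u\,\|\,m_t)$. This quantity is positive and increasing for $m_t>u$, which proves the claim. ∎

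## 6 Optimality of the number of rounds

We now show that the leading term in Theorem 2 cannot be reduced.

**Theorem 3** ([7, Theorem 11]) *Fix $0<u<u+\epsilon<1$. Let $n$ be sufficiently large, and put*

$$T=\left\lfloor\frac{\ln n-5\ln\ln n}{\mathrm{RE}(u\,\|\,u+\epsilon)}\right\rfloor.$$

*For every adaptive algorithm there are a game with $n$ rows and value at most $u$, and a sequence of column strategies, against which the algorithm loses at least $u+\epsilon$ on each of the rounds $1,\dots,T$.*

Set

$$r=u+\epsilon,\qquad k=\lfloor uT\rfloor-1,\qquad\lambda=\binom Tk r^k(1-r)^{T-k}.$$

The construction starts with every entry equal to $r$ and rounds one column on each round. The following lemma gives a finite condition under which it succeeds.

**Lemma 4** *The conclusion of Theorem 3 holds for all positive integers $n,T$ with $uT\ge2$ and $n\lambda\ge uT^3$.*

**Proof:** Call a vector of length $T$ *good* if it consists of $k$ ones and $T-k$ zeros. For $x\in[0,1]^T$, define the vector

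$$F(x)=\sum_{y\text{ good}}\Bigl(\prod_{j:\,y_j=1}x_j\prod_{j:\,y_j=0}(1-x_j)\Bigr)\,y\ \in\mathbb R^T.$$

The coefficient of $y$ is the probability that independent bits with means $x_1,\dots,x_T$ equal $y$. Consequently:

- $F$ is affine in each coordinate of $x$ separately;
- the coordinates of $F(x)$ are nonnegative and add up to at most $k$;
- for $x\in\{0,1\}^T$, we have $F(x)=x$ if $x$ is good and $F(x)=0$ otherwise.

Begin with the $n\times T$ matrix $\mathbf M$ whose entries all equal $r$. By symmetry, its rows $\mathbf M_1,\dots,\mathbf M_n$ satisfy

$$\sum_{i=1}^nF(\mathbf M_i)=\frac{n\lambda k}{T}\,(1,\dots,1).\tag{5}$$

We will keep (5) true throughout.

*The losses.* On round $t$ the algorithm announces $\mathbf P_t$. With the other columns held fixed, (5) is a system of $T$ linear equations in the entries of column $t$. Its solutions in $[0,1]^n$ form a polytope. This polytope contains the current column $(r,\dots,r)$, against which $\mathbf P_t$ loses exactly $r$. Since the loss is linear in the column, some vertex gives loss at least $r$. Replace column $t$ by that vertex and play it.

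A column is never changed after it has been played. Running the algorithm against the final matrix, with $\mathbf Q_t$ concentrated on column $t$, therefore reproduces the same plays and the same losses.

*The value.* A vertex has at most $T$ coordinates strictly between 0 and 1. Otherwise the $T$ homogeneous equations would have a nonzero solution supported on those coordinates, and a small multiple of it could be both added and subtracted without leaving the polytope. So all but at most $T^2$ rows of the final matrix are 0/1 vectors.

Let $N$ be the number of good rows. Adding up the coordinates of (5) gives $n\lambda k\le Nk+T^2k$. Since $k\ge1$ and $n\lambda\ge uT^3\ge2T^2$, we get

$$N\ge n\lambda-T^2>0.$$

For each column $j$, coordinate $j$ of (5) gives

$$\sum_{i:\ \mathbf M_i\text{ good}}\mathbf M(i,j)\ \le\ \frac{n\lambda k}{T}\ \le\ un\lambda-\frac{n\lambda}{T}\ \le\ u(n\lambda-T^2)\ \le\ uN.$$

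The second inequality uses $k\le uT-1$, and the third uses $n\lambda\ge uT^3$. Thus the uniform distribution on the good rows loses at most $u$ against every column. ∎

**Proof of Theorem 3:** Since $T\to\infty$ with $n$, we need only check that $n\lambda\ge uT^3$. The implied constants below depend only on $u$ and $\epsilon$. Put $D=\mathrm{RE}(u\,\|\,r)$ and $p=k/T$. Then

$$\lambda=b_k\,e^{-T\,\mathrm{RE}(p\,\|\,r)},\qquad\text{where }b_j=\binom Tj p^j(1-p)^{T-j}.$$

The ratio $b_{j+1}/b_j=\frac{(T-j)k}{(j+1)(T-k)}$ exceeds one exactly when $j<k$. So $b_k$ is the largest of $T+1$ numbers with sum one, and $b_k\ge1/(T+1)$.

Next, $|p-u|\le2/T$ and $\mathrm{RE}(\cdot\,\|\,r)$ is differentiable at $u$, so $T\,\mathrm{RE}(p\,\|\,r)=TD+O(1)$. Finally, the choice of $T$ gives $ne^{-TD}\ge(\ln n)^5\ge(DT)^5$. Together these yield $n\lambda=\Omega(T^4)$, and Lemma 4 applies for all large $n$. ∎

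Two refinements follow at once. First, Stirling's formula gives $b_k=\Theta(T^{-1/2})$. With a constant $c$ in place of 5 in the definition of $T$, the same computation gives $n\lambda=\Omega(T^{c-1/2})$. Theorem 3 therefore holds for every $c>7/2$.

Second, the game can be taken to have 0/1 entries, like the one built in [7]. The adversary keeps $\mathbf M$ for its own bookkeeping, and plays each column with its fractional entries raised to 1. The loss on each round is still at least $r$. The good rows are unchanged, so the value is still at most $u$.

## References

[1] S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[2] A. Balsubramani. The concentration game: Bayesian updating, regret, and information. arXiv:2608.18061, 2026.

[3] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

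[4] P. Erdős and J. L. Selfridge. On a combinatorial game. *Journal of Combinatorial Theory, Series A*, 14:298–301, 1973.

[5] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285, 1995.

[6] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

[7] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999. Statement numbers refer to the manuscript of November 20, 1997.

[8] J. Kivinen and M. K. Warmuth. Additive versus exponentiated gradient updates for linear prediction. In *Proceedings of the 27th ACM Symposium on Theory of Computing*, pages 209–218, 1995.

[9] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44:1154–1172, 2015.

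[10] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[11] R. E. Schapire. Drifting games. *Machine Learning*, 43:265–291, 2001.

[12] J. Spencer. Randomization, derandomization and antirandomization: three games. *Theoretical Computer Science*, 131:415–429, 1994.

[13] V. G. Vovk. Aggregating strategies. In *Proceedings of the Third Annual Workshop on Computational Learning Theory*, pages 371–383, 1990.
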